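\documentclass[11pt]{article}
\usepackage[margin=1in,letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Min}{minimize}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Variants of alternating minimization with rates governed by\\ an integral of the Lipschitz modulus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang and Cheng proved an $\mathcal O(1/k)$ rate for the variant of alternating minimization that linearizes one block and minimizes the other exactly. Their constant, like those of later worst-case bounds, is proportional to the supremum of a block Lipschitz modulus or larger. We replace the supremum by a one-dimensional integral of the modulus, which can be exponentially smaller. For the unchanged method, the integral governs the $1/k$ term. For a new randomized variant, it governs a $1/k^2$ rate, and the supremum enters only through logarithms. Both bounds are independent of the dimension. For sums of norms of injective affine maps, the iteration bound of linearized iteratively reweighted least squares drops from $\mathcal O(\delta^{-2})$ to the tight order $\delta^{-1}\log\delta^{-1}$. The new variant needs $\widetilde{\mathcal O}(\delta^{-1/2})$ gradient evaluations on these problems, against $\mathcal O(\delta^{-1})$ for accelerated smoothing.
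\end{abstract}

\section{Introduction}
Alternating minimization (AM) and its variants address the convex problem
\begin{equation}\label{problem}
\Min_{x\in\RR^{n_1},\,y\in\RR^{n_2}}\ \Psi(x,y):=f(x)+H(x,y)+g(y)
\end{equation}
by updating one block at a time. For problems in which only the $y$-subproblem is easy, Zhang and Cheng \cite{ZC} introduced AM-variant-I:
\begin{subequations}\label{variantI}
\begin{align}
&x^{k+1}=\argmin_x\Big\{f(x)+\langle\nabla_xH(x^k,y^k),x-x^k\rangle+\frac{c_k}{2}\|x-x^k\|^2\Big\},\\
&y^{k+1}\in\argmin_y\{H(x^{k+1},y)+g(y)\}.
\end{align}
\end{subequations}
Here $c_k=\gamma L_1(y^k)$, and $L_1(y)$ is a Lipschitz constant of $\nabla_xH(\cdot,y)$. Suppose that $\gamma>1$, that $0<\lambda^-\le L_1(y^k)\le\lambda^+$ for all $k$, and that the initial level set has radius $R$. Building on Beck \cite{Beck}, they proved \cite[Theorem 1]{ZC}
\begin{equation}\label{old}
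\Psi(x^k,y^k)-\Psi^*\le\max\left\{2^{-(k-1)/2}\big(\Psi(x^0,y^0)-\Psi^*\big),\ \frac{8\gamma^2(\lambda^+)^2R^2}{\lambda^-(\gamma-1)(k-1)}\right\}.
\end{equation}

Related bounds for block methods appear in \cite{ST,HWRL,Both}. The strongest known results for \eqref{variantI} come from reading it as a proximal gradient method for $\min_y\Psi(\cdot,y)$. With $d$ the initial distance to a solution, this gives $\mathcal O(\lambda^+d^2/k)$, and $\mathcal O(\lambda^+d^2/k^2)$ with momentum \cite{BT}. Silver stepsizes give the exponent $1.271\ldots$ without momentum \cite{AP,BA}, and for smooth problems this exponent was recently exceeded \cite{Ada,Rand}. All of these bounds are proportional to the supremum $\lambda^+$. Bounds in terms of the constants met along the run are also known \cite{SGB,Mishkin}, but they leave open how often the large constants are met.

The supremum matters in the application that motivated \eqref{variantI}, the iteratively reweighted least squares (IRLS) method for sums of norms. There $\lambda^+$ has order $1/\epsilon$, where $\epsilon$ is the smoothing parameter, and accuracy $\delta$ calls for $\epsilon\approx\delta$. The resulting iteration bounds are $\mathcal O(\delta^{-2})$ in \cite{Beck,ZC} and $\mathcal O(\delta^{-1})$ for accelerated smoothing \cite{Nes} or primal-dual methods \cite{CP}. For the Fermat--Weber problem, IRLS is Weiszfeld's method, whose known $\mathcal O(1/k)$ bounds deteriorate near the data points \cite{BS,PKH}.

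In this paper we show that a method need not pay for large values of the modulus if they occur on small sets. We measure the modulus by an integral $I$, which is at most a constant times $\lambda^+d$, and make two contributions.
\begin{itemize}
\item For AM-variant-I with the parameters of \cite{ZC}, we prove a bound with leading term $\mathcal O(Id/k)$ and a remainder of order $1/k^2$. Examples show that both terms are needed.
\item We design AM-variant-III, which uses the same $y$-step and the same linearization. It reaches accuracy $\delta$ in $\widetilde{\mathcal O}(\sqrt{Id/\delta})$ expected steps, where $\widetilde{\mathcal O}$ hides logarithms.
\end{itemize}
For sums of norms of injective affine maps, $I=\mathcal O(\log(1/\epsilon))$. To our knowledge, the resulting bound $\widetilde{\mathcal O}(\delta^{-1/2})$ is the first below $\delta^{-1}$ for a first-order method on this class that depends neither on the dimension nor on the number of terms. In the special case of the unconstrained geometric median, the interior point method of \cite{CLMPS} is faster.

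Section 2 collects basic facts and defines the new variant. Section 3 contains the assumptions, the two main theorems and an outline of their proofs. Section 4 treats sums of norms, and Section 5 discusses limitations. Complete proofs are in Section 6.

\section{Mathematical Preliminaries}
Throughout, $f$ and $g$ are proper, lower semicontinuous and convex. The function $H$ is convex on $\dom f\times\dom g$ and continuously differentiable on a neighborhood of this set. For $y\in\dom g$, the map $\nabla_xH(\cdot,y)$ is Lipschitz on $\dom f$ with constant $L_1(y)>0$. For every $x\in\dom f$ the $y$-subproblem has a solution, and we fix one, $y(x)$. In statements about expectations, $y(\cdot)$ and $L_1(\cdot)$ are assumed to be Borel. We write $B(x,r)$ for the closed ball and $\mathcal P_C$ for the projection onto $C$.

\subsection{Basic properties}
Put
\[
F(x):=\min_y\Psi(x,y),\qquad \ell(x):=L_1(y(x)).
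\]
A \emph{query} at $z\in\dom f$ consists of solving the $y$-subproblem and evaluating $\Psi$, $\nabla_xH$ and $L_1$ at the result. It yields $F(z)$, $\ell(z)$ and the closed convex model
\[
m_z(u):=f(u)+H(z,y(z))+g(y(z))+\langle\nabla_xH(z,y(z)),u-z\rangle .
\]

\begin{lemma}\label{model}
For all $z,u\in\dom f$,
\[
m_z(u)\le F(u)\le m_z(u)+\frac{\ell(z)}2\|u-z\|^2 .
\]
\end{lemma}
\begin{proof}
Let $y=y(z)$. Optimality gives $g(y')+\langle\nabla_yH(z,y),y'-y\rangle\ge g(y)$ for all $y'\in\dom g$. Adding the gradient inequality for $H$ at $(z,y)$ gives $\Psi(u,y')\ge m_z(u)$, which proves the lower bound. The upper bound follows from $F(u)\le\Psi(u,y)$ and the descent lemma for $H(\cdot,y)$.
\end{proof}

The next inequality is the standard one for proximal gradient steps.
\begin{lemma}[cf.\ \cite{BT}]\label{three}
Let $c\ge\ell(x)$ and $x^+=\argmin_u\{m_x(u)+\frac c2\|u-x\|^2\}$. Then for all $u\in\dom f$,
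\[
F(x^+)-F(u)\le\frac c2\big(\|x-u\|^2-\|x^+-u\|^2\big).
\]
\end{lemma}
\begin{proof}
By Lemma \ref{model} and strong convexity of the subproblem,
\[
F(x^+)\le m_x(x^+)+\tfrac c2\|x^+-x\|^2\le m_x(u)+\tfrac c2\|u-x\|^2-\tfrac c2\|u-x^+\|^2,
\]
and $m_x(u)\le F(u)$.
\end{proof}

For points $p,v$, define the half-space $W_p(v):=\{u:\langle v-p,u-v\rangle\ge0\}$. We use two elementary facts. For a nonempty closed convex set $C$,
\begin{equation}\label{proj}
C\subseteq W_p(\mathcal P_C(p)),\qquad\text{and}\qquad \|u-p\|^2\ge\|v-p\|^2+\|u-v\|^2\quad\text{for }u\in W_p(v).
\end{equation}

\subsection{AM-variant expressions}
With $y^k=y(x^k)$, AM-variant-I reads
\[
x^{k+1}=\argmin_u\Big\{m_{x^k}(u)+\frac{\gamma\ell(x^k)}2\|u-x^k\|^2\Big\}.
\]
We take $x^0\in\dom f$ and $y^0=y(x^0)$. For another $y^0$, the count starts one iteration later.

The new variant replaces this proximal step by a projection onto a level set of the model. Its use of levels, half-spaces and extrapolated query points comes from the level methods of \cite{LNN,BN} and their acceleration by Lan \cite{Lan}. We add a half-space $W_0$ that forces the iterates to advance in a fixed direction, and a randomized search that makes the steps inversely proportional to the local modulus.

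\medskip
\noindent\textbf{AM-variant-III.} The inputs are $x^0\in\dom f$ and positive numbers $\rho,I,\delta$. Put
\[
Q:=\dom f\cap B(x^0,\rho).
\]
Choose $p\in\argmin_Qm_{x^0}$ and set $\underline F:=m_{x^0}(p)$. While $F(p)-\underline F>\delta$, perform the following \emph{stage}. When the loop ends, return $(p,y(p))$.
\begin{description}
\item[S1.] Set $\Delta:=(F(p)-\underline F)/4$, $\tau:=\underline F+2\Delta$ and $C:=\{u\in Q:m_p(u)\le\tau\}$. If $C=\emptyset$, set $\underline F:=\tau$ and end the stage. Otherwise let $v:=\mathcal P_C(p)$. If $F(v)\le\tau+\Delta$, set $p:=v$ and end the stage.
\item[S2.] Begin a \emph{phase} by setting
\[
D:=\|v-p\|,\quad W_0:=W_p(v),\quad N:=\big\lceil\sqrt{ID/\Delta}\,\big\rceil,\quad\kappa:=\frac{N\Delta}{D^2},\quad x:=p,\quad\pi:=1 .
\]
\item[S3.] For $j=1,2,\dots$, draw $\theta$ uniformly from $(2^{-j},2^{1-j}]$, independently of all earlier draws, and query $z:=x+\theta(v-x)$. Stop at the first $j$ for which $\theta\,\ell(z)\le\kappa$.
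\item[S4.] Set $C:=\{u\in Q\cap W_0\cap W_p(v):m_z(u)\le\tau\}$. If $C=\emptyset$, set $\underline F:=\tau$ and end the stage. Otherwise let $v^+:=\mathcal P_C(p)$. If $\|v^+-p\|>2D$, set $v:=v^+$ and go to S2.
\item[S5.] If $\|v^+-v\|^2\le2D^2/N$, set $x:=x+\theta(v^+-x)$ and $\pi:=(1-\theta)\pi$ (a \emph{serious step}). Otherwise keep $x$ and $\pi$ (a \emph{null step}). Set $v:=v^+$. If $\pi\le3/4$, set $p:=x$ and end the stage. Otherwise go to S3.
\end{description}
One pass starting at S3 is called an \emph{iteration}. The sets $C$ are closed because $m_z$ is closed. Each is described by at most four constraints, and dualizing them leaves a proximal step for $f$. If $f=0$, the projection reduces to a problem in at most four variables.

\section{Main results}
\subsection{Assumptions and convergence results}
\begin{assumption}\label{A1}
Problem \eqref{problem} has a minimizer $(x^*,y^*)$, with value $\Psi^*$. We write $d:=\|x^0-x^*\|$ and fix $\rho>0$ with $\rho\ge2d$.
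\end{assumption}

No level set is assumed to be bounded. The next assumption takes the place of the uniform bounds on $L_1(y^k)$.

\begin{assumption}\label{A2}
There are closed balls $B_1,\dots,B_n$ and weights $\lambda_1,\dots,\lambda_n>0$ such that
\begin{equation}\label{cover}
\ell(x)\le\sum_{j=1}^n\lambda_j\one_{B_j}(x)\qquad\text{for all }x\in Q .
\end{equation}
We let $I>0$ and $\Lambda$ satisfy
\[
I\ge\sum_{j=1}^n\lambda_j\diam B_j,\qquad\Lambda=\sum_{j=1}^n\lambda_j .
\]
\end{assumption}

The number $I$ bounds the integral of $\ell$ along every segment in $Q$. If $\ell\le\lambda^+$, the single ball $B(x^0,\rho)$ gives $I=2\lambda^+\rho$, so Assumption \ref{A2} holds whenever the modulus is bounded. A peak of height $\lambda^+$ and width $1/\lambda^+$, however, contributes only a constant to $I$. Neither method needs to know the balls.

\begin{theorem}[The convergence rate of AM-variant-I]\label{thm1}
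Suppose that Assumptions \ref{A1} and \ref{A2} hold, and take $c_k=\gamma L_1(y^k)$ with $\gamma\ge1$. Then for all $k\ge1$,
\begin{equation}\label{rate1}
\Psi(x^k,y^k)-\Psi^*\le\frac{2\gamma Id}{k}+\frac{4\gamma\Lambda d^2}{k^2},
\end{equation}
and for all $k>n$,
\begin{equation}\label{rate2}
\Psi(x^k,y^k)-\Psi^*\le\frac{\gamma Id}{k-n}.
\end{equation}
The iterates lie in $B(x^*,d)$, and it suffices that \eqref{cover} holds at the iterates.
\end{theorem}

Under the hypotheses of \cite[Theorem 1]{ZC}, the single ball $B(x^*,d)$ turns \eqref{rate2} into $2\gamma\lambda^+d^2/(k-1)$, which is smaller than \eqref{old}. The real gain comes from covers with many small balls.

\begin{theorem}[The convergence rate of AM-variant-III]\label{thm2}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Put $\lambda^+:=\sup_Q\ell$ and $J:=\log(2+\lambda^+\rho^2/\delta)$. Then AM-variant-III terminates almost surely, and its output satisfies
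\[
\Psi(p,y(p))-\Psi^*\le\delta .
\]
The expected number of projection subproblems is at most
\[
C_0\left(\sqrt{\frac{I\rho}{\delta}}+J^2\right),
\]
and each of them is accompanied by at most $C_0J$ queries. Here $C_0$ is an absolute constant.
\end{theorem}

When $\ell$ is a constant $L$, we may take $I=2L\rho$, and the class contains every $L$-smooth convex function. The order $\sqrt{I\rho/\delta}$ therefore cannot be improved in high dimension, even by randomized methods \cite{NY,WS}.

\subsection{Proof sketch}
The proof in \cite{ZC} bounds the progress of each iteration using the worst modulus. We instead charge each iteration to a part of the integral $I$. Both proofs have two steps.
\begin{description}
\item[(a)] Find a $1$-Lipschitz function $t$ that is monotone along the iterates, and relate its increments to the modulus.
\item[(b)] Use the fact that $t(B_j)$ is an interval of length at most $\diam B_j$, which the iterates cross only once.
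\end{description}
For AM-variant-I, $t$ is the distance to $x^*$. An accelerated method need not decrease this distance, and may return to the same ball many times. In AM-variant-III the half-space $W_0$ prevents such returns within a phase, and $t$ is the coordinate along its normal. A deterministic sequence of query points may also land on many narrow peaks in succession. This causes the second term of \eqref{rate1}, and the random search in S3 removes it.

\section{Applications}
We consider the sum-of-norms problem of \cite{Beck,ZC} in the normalized form
\begin{equation}\label{norms}
\Min_{x\in X}\ s(x)+\sum_{i=1}^m\omega_i\|A_ix+b_i\| .
\end{equation}
Here $X$ is closed and convex, $s$ is convex with $L_s$-Lipschitz gradient, $\|A_i\|\le1$, and the weights $\omega_i>0$ sum to one. Let $f$ and $g$ be the indicator functions of $X$ and $[\epsilon/2,\infty)^m$, and let
\[
H(x,y)=s(x)+\frac12\sum_i\omega_i\left(\frac{\|A_ix+b_i\|^2+\epsilon^2}{y_i}+y_i\right).
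\]
Then on $X$ we have
\[
y_i(x)=\sqrt{\|A_ix+b_i\|^2+\epsilon^2},\qquad F(x)=s(x)+\sum_i\omega_iy_i(x),\qquad\ell(x)=L_s+\sum_i\frac{\omega_i}{y_i(x)} .
\]
The function $F$ exceeds the objective of \eqref{norms} by an amount between $0$ and $\epsilon$. AM-variant-I becomes the linearized IRLS method
\begin{equation}\label{lirls}
x^{k+1}=\mathcal P_X\left(x^k-\frac1{\gamma\ell(x^k)}\Big(\nabla s(x^k)+\sum_i\frac{\omega_iA_i^T(A_ix^k+b_i)}{y_i(x^k)}\Big)\right).
\end{equation}

Suppose that $\|A_iu\|\ge\sigma\|u\|$ for all $u$ and $i$, with $\sigma>0$. The constrained Fermat--Weber problem has $\sigma=1$. If $a_i$ minimizes $\|A_ix+b_i\|$ over all $x$, then $y_i(x)\ge\max\{\epsilon,\sigma\|x-a_i\|\}$. Let $q$ be the least nonnegative integer with $2^q\epsilon\ge\sigma\rho$, and take
\begin{itemize}
\item the balls $B(a_i,2^j\epsilon/\sigma)$ with weights $2^{1-j}\omega_i/\epsilon$, for $1\le i\le m$ and $0\le j\le q$;
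\item the ball $B(x^0,\rho)$ with weight $L_s+2^{-q}/\epsilon$.
\end{itemize}
The term $\omega_i/y_i(x)$ is at most the weight of the smallest ball around $a_i$ that contains $x$. If there is no such ball, the term is at most $2^{-q}\omega_i/\epsilon$. Hence Assumption \ref{A2} holds with
\[
I=2L_s\rho+\frac{4q+6}{\sigma},\qquad\Lambda\le L_s+\frac5\epsilon .
\]
Since $q=\mathcal O(\log(2+\rho/\epsilon))$, Theorems \ref{thm1} and \ref{thm2} with $\epsilon=\delta/2$ and target accuracy $\delta/2$ give the following.

\begin{corollary}\label{cor}
Let $\sigma>0$, $0<\delta\le1/2$ and $\epsilon=\delta/2$, and let Assumption \ref{A1} hold for the smoothed problem. Then problem \eqref{norms} is solved to accuracy $\delta$
\begin{itemize}
\item by \eqref{lirls} in $\mathcal O(\delta^{-1}\log\delta^{-1})$ iterations;
\item by AM-variant-III with $\mathcal O(\delta^{-1/2}\log^{1/2}\delta^{-1})$ projections and $\mathcal O(\delta^{-1/2}\log^{3/2}\delta^{-1})$ queries in expectation.
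\end{itemize}
The constants depend only on $L_s$, $\sigma$, $\rho$ and $\gamma$.
\end{corollary}

The next theorem shows that this analysis of \eqref{lirls} is sharp.

\begin{theorem}[Lower bounds for the linearized IRLS method]\label{thm3}
Let $\gamma\ge1$ and $0<\epsilon\le10^{-4}$. In each case below there is an instance with $d\le1$ and $L_s=0$ on which \eqref{lirls} satisfies the stated bound.
\begin{enumerate}
\item[(i)] If $\log(1/\epsilon)\le k\le\epsilon^{-3/2}$, then $F(x^k)-\Psi^*\ge\dfrac{\log(1/\epsilon)}{192\,k}$ on an instance with $\sigma=1$.
\item[(ii)] If $1\le k\le1/(4\sqrt\epsilon)$, then $F(x^k)-\Psi^*\ge1/4$ on an instance with $\sigma=1$.
\item[(iii)] If $k\ge1$, then $F(x^k)-\Psi^*\ge1/(4\epsilon k)$ on an instance in which $A_1$ is not injective.
\end{enumerate}
\end{theorem}

The bound in (i) also holds for the unsmoothed objective, so the order $\delta^{-1}\log\delta^{-1}$ in Corollary \ref{cor} is exact. By (ii), the second term of \eqref{rate1} can be neither dropped nor given a higher power of $1/k$. By (iii), injectivity is needed for \eqref{lirls}.

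Without injectivity, the factor $1/\epsilon$ still leaves the $1/k$ term if the $x$-subproblem is solved exactly. This is the classical IRLS method
\begin{equation}\label{irls}
x^{k+1}\in\argmin_{x\in X}H(x,y(x^k)).
\end{equation}
The proof uses an entropy potential, an idea taken from the analysis of damped IRLS in \cite{SV}.

\begin{theorem}[The convergence rate of the IRLS method]\label{thm4}
Let the $A_i$ be arbitrary, let $F$ have a minimizer, and let $\{x^k\}$ satisfy \eqref{irls}. Suppose that $y_i(x)\le Y$ for all $i$ whenever $F(x)\le F(x^0)$, and put $K:=\lceil Y/(2\epsilon)\rceil$. Then for all $k\ge1$,
\[
F(x^k)-\Psi^*\le2^{-\lfloor k/(2K)\rfloor}\big(F(x^0)-\Psi^*\big)+\frac{4Y\big(1+\log(Y/\epsilon)\big)}{k}.
\]
\end{theorem}

With $\epsilon=\delta/2$, this gives $\mathcal O(\delta^{-1}\log\delta^{-1})$ iterations in place of the $\mathcal O(\delta^{-2})$ obtained from \cite{Beck}.

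\section{Discussion}
The improvements above require a modulus that varies. For a constant modulus they reduce to the known orders $1/k$ and $1/k^2$, the latter up to logarithms. We have not improved the three other theorems of \cite{ZC}, which concern schemes without an exact $y$-step.

AM-variant-III needs the bounds $\rho$ and $I$, and its projections cost more than a single proximal step. We do not know whether its rate can be reached with one proximal step per query, or without randomization.

\section{Proof details}

\subsection{Proof of Theorem \ref{thm1}}
Write $e_i:=F(x^i)-\Psi^*$, $t_i:=\|x^i-x^*\|$ and $\eta_i:=t_i-t_{i+1}$. If $d=0$, Lemma \ref{three} gives $x^i=x^*$ for all $i$, so assume $d>0$.

\textbf{Step 1: property (a).} Lemma \ref{three} with $u=x^i$ shows that $e_i$ is nonincreasing. With $u=x^*$ it gives
\[
0\le e_{i+1}\le\frac{\gamma\ell(x^i)}2\,(t_i^2-t_{i+1}^2).
\]
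Thus $\eta_i\ge0$ and $\sum_i\eta_i\le d$, and all iterates lie in $\dom f\cap B(x^*,d)\subseteq Q$. Since $t_i+t_{i+1}\le2d$,
\begin{equation}\label{charge}
e_k\le\gamma d\,\ell(x^i)\,\eta_i\qquad(0\le i<k).
\end{equation}

\textbf{Step 2: property (b).} For any $G\subseteq\{0,\dots,k-1\}$, summing \eqref{charge} and using \eqref{cover} gives
\begin{equation}\label{sumG}
|G|\,e_k\le\gamma d\sum_{j=1}^n\lambda_j\sum_{i\in G:\ x^i\in B_j}\eta_i .
\end{equation}
If $i'\le i''$ and both $x^{i'}$ and $x^{i''}$ lie in $B_j$, then
\begin{equation}\label{cross}
\sum_{i'\le i<i''}\eta_i=t_{i'}-t_{i''}\le\diam B_j .
\end{equation}

First take $G=\{i<k:\eta_i\le2d/k\}$, so that $|G|\ge k/2$. Apply \eqref{cross} to the first and last indices of an inner sum in \eqref{sumG}. The last term of that sum is at most $2d/k$, so the sum is at most $\diam B_j+2d/k$. Hence $(k/2)e_k\le\gamma d(I+2\Lambda d/k)$, which is \eqref{rate1}.

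Next form $G$ by deleting from $\{0,\dots,k-1\}$, for each $j$, the last index $i$ with $x^i\in B_j$, if there is one. Then $|G|\ge k-n$, and by \eqref{cross} each inner sum is at most $\diam B_j$. This gives \eqref{rate2}. \qed

\subsection{Proof of Theorem \ref{thm2}}
All points $p,v,x,z$ lie in the convex set $Q$, which contains $x^*$ and has diameter at most $2\rho$.

\textbf{Step 1: every stage reduces a valid gap.} Initially $\underline F\le m_{x^0}(x^*)\le\Psi^*$, and Lemma \ref{model} gives $F(p)-\underline F\le\lambda^+\rho^2/2$.

Consider a stage with $\Psi^*\le\tau$. Then $m_z(x^*)\le\tau$ for every $z$. By induction using \eqref{proj}, $x^*$ lies in every set $C$ and every half-space $W_p(v)$ of the stage. An empty $C$ therefore proves $\tau<\Psi^*$. So $\underline F\le\Psi^*$ holds at all times, and the output has error at most $\delta$.

In a serious step, the new point $x^+$ satisfies $x^+-z=\theta(v^+-v)$. By Lemma \ref{model}, convexity of $m_z$, and $\theta\ell(z)\le\kappa$,
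\begin{align*}
F(x^+)&\le(1-\theta)m_z(x)+\theta m_z(v^+)+\frac{\ell(z)\theta^2}{2}\|v^+-v\|^2\\
&\le(1-\theta)F(x)+\theta\tau+\theta\,\frac{\kappa D^2}N=(1-\theta)F(x)+\theta(\tau+\Delta).
\end{align*}
Each phase starts with $F(x)=\tau+2\Delta$ and $\pi=1$. Hence $F(x)\le\tau+\Delta+\pi\Delta$ throughout the phase.

The gap $F(p)-\underline F$ equals $4\Delta$ at the start of a stage. At the end it is $2\Delta$ if $\underline F$ was raised, at most $3\Delta$ if $p$ was changed in S1, and at most $15\Delta/4$ if $p$ was changed in S5. Thus every stage multiplies the gap by at most $15/16$. Every stage also has $\Delta>\delta/4$. Consequently there are $\mathcal O(J)$ stages, and
\begin{equation}\label{stages}
\sum_{\text{stages}}\Delta^{-1/2}=\mathcal O(\delta^{-1/2}).
\end{equation}

\textbf{Step 2: phases and null steps.} If a stage passes S1, then
\[
\tau+\Delta<F(v)\le\tau+\frac{\lambda^+}2\|v-p\|^2 .
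\]
So its first phase has $D^2>2\Delta/\lambda^+$. The value of $D$ more than doubles from one phase to the next and never exceeds $2\rho$. A stage therefore has $\mathcal O(J)$ phases, and their values of $N$ sum to $\mathcal O(\sqrt{I\rho/\Delta}+J)$. By \eqref{stages}, every run satisfies
\begin{equation}\label{sumN}
\sum_{\text{phases}}N=\mathcal O\big(\sqrt{I\rho/\delta}+J^2\big).
\end{equation}

Fix a phase. By \eqref{proj}, each update of $v$ increases $\|v-p\|^2$ by at least $\|v^+-v\|^2$. Within the phase, this quantity stays in $[D^2,4D^2]$. Hence the phase has at most $3N/2$ null steps.

The search S3 stops at the latest when $2^{1-j}\lambda^+\le\kappa$. Since $\kappa\ge\delta/(16\rho^2)$, it uses $\mathcal O(J)$ queries.

\textbf{Step 3: property (a).} Let $v_0$ be the value of $v$ at the start of the phase, and put
\[
t(u):=\frac{\langle v_0-p,\,u-p\rangle}{D}.
\]
Every $v$ used in S3, and every $v^+$ that reaches S5, lies in $W_0\cap B(p,2D)$. Its $t$-value is therefore in $[D,2D]$. The point $x$ equals $\pi p$ plus $(1-\pi)$ times a convex combination of such points. At the start of an iteration $\pi>3/4$, so $0\le t(x)\le D/2$. It follows that
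\begin{equation}\label{speed}
\nu:=t(v)-t(x)\in[D/2,\,2D],
\end{equation}
and that a serious step gives
\begin{equation}\label{advance}
t(x^+)-t(x)\ge\theta D/2 .
\end{equation}
In particular, $t(x)$ never decreases during the phase.

\textbf{Step 4: good iterations.} Define on $\RR$ the function
\[
\varphi:=\sum_{j=1}^n\lambda_j\one_{t(B_j)} .
\]
Then $\ell(z)\le\varphi(t(z))$ for $z\in Q$, and $\int_\RR\varphi\le I$.

Condition on the history before an iteration. Call $\theta$ \emph{safe} if $\theta\,\varphi(t(x)+\nu\theta)\le\kappa$. A safe $\theta$ passes the test in S3. Let $j^*$ be the least $j\ge1$ such that the safe values fill at least half of $(2^{-j},2^{1-j}]$ in measure. This index exists because $\varphi$ is bounded, and it is determined by the history.

Call the iteration \emph{good} if its search stops at some $j\le j^*$. A search that reaches $j^*$ stops there with probability at least $1/2$. So each iteration is good with conditional probability at least $1/2$. Summing over the iterations of the whole run gives
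\begin{equation}\label{half}
\mathbb E[\text{number of iterations}]\le2\,\mathbb E[\text{number of good iterations}] .
\end{equation}

\textbf{Step 5: property (b).} Let $\mathcal S$ be the set of good iterations of the fixed phase that make a serious step and do not end the phase. We show that $|\mathcal S|\le256N$ in every run.

For $i\in\mathcal S$, let $t_i$ be the value of $t(x)$ before the step, and put $\eta_i:=2^{1-j^*}$. The accepted $\theta$ exceeds $\eta_i/2$. By \eqref{advance} and the monotonicity of $t(x)$,
\begin{equation}\label{spacing}
t_{i'}\ge t_i+D\eta_i/4\qquad\text{for every later }i'\in\mathcal S .
\end{equation}
We have $j^*\ge2$, since $\theta>1/2$ would end the stage. By minimality of $j^*$, more than half of $(\eta_i,2\eta_i]$ is unsafe. Let $E_i$ be the image of this unsafe part under $\theta\mapsto t_i+\nu\theta$. By \eqref{speed},
\begin{equation}\label{Ei}
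E_i\subseteq(t_i,\,t_i+4D\eta_i],\qquad|E_i|\ge\frac{D\eta_i}4,\qquad\varphi>\frac{\kappa}{2\eta_i}\ \text{ on }E_i .
\end{equation}

Fix $r\in\RR$ and a power of two $\eta$. If $\eta_i=\eta$ and $r\in E_i$, then $t_i\in[r-4D\eta,r)$. By \eqref{spacing}, at most $16$ indices $i$ have this property. By \eqref{Ei}, such indices exist only if $\kappa/(2\eta)<\varphi(r)$. Summing the geometric series over these values of $\eta$ gives
\[
\sum_{i\in\mathcal S}\frac{\kappa}{2\eta_i}\one_{E_i}(r)\le32\,\varphi(r).
\]
Integrating over $r$ and using \eqref{Ei}, we obtain $|\mathcal S|\,\kappa D/8\le32I$. Hence
\[
|\mathcal S|\le\frac{256\,I}{\kappa D}=\frac{256\,ID}{N\Delta}\le256N .
\]

Adding the null steps and the last iteration, a phase has at most $256N+3N/2+1\le259N$ good iterations. By \eqref{sumN} and \eqref{half}, the expected number of iterations is $\mathcal O(\sqrt{I\rho/\delta}+J^2)$. In particular, the method terminates almost surely. There is one projection subproblem per iteration and one more per stage, which proves the theorem. \qed

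\subsection{Proof of Theorem \ref{thm3}}
\textbf{Part (i).} Let $\eta:=\log(1/\epsilon)/(24k)$. The hypotheses give $16\epsilon^2\le\eta\le1/24$. Take $X=\RR$, $s=0$, $x^0=0$ and
\[
F(x)=\frac{1-\eta}2\sqrt{x^2+\epsilon^2}+\frac{1+\eta}2\sqrt{(1-x)^2+\epsilon^2}.
\]
Its minimizer lies in $[0,1]$. Write $o(x):=x/(1-x)$. The undamped step $T(x):=x-F'(x)/\ell(x)$ lies in $(0,1)$ and satisfies
\[
o(T(x))^2=\Big(\frac{1+\eta}{1-\eta}\Big)^2\frac{x^2+\epsilon^2}{(1-x)^2+\epsilon^2}\le e^{6\eta}\big(o(x)^2+4\epsilon^2\big)\qquad(0\le x\le1/2).
\]
The point $x^{i+1}$ lies between $x^i$ and $T(x^i)$, so $o(x^{i+1})^2$ obeys the same upper bound with $x=x^i$. By induction, for $i\le k$,
\[
o(x^i)^2\le4i\epsilon^2e^{6\eta i}\le4\epsilon^{1/4}<1,
\]
and hence $0\le x^i\le1/2$. On $[0,3/4]$ we have $F'\le-\eta+8\epsilon^2\le-\eta/2$. Therefore $F(x^k)-F(3/4)\ge\eta/8$, as claimed. The unsmoothed objective has slope $-\eta$ on $[0,1]$, so its error is at least $\eta/2$.

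\textbf{Part (ii).} We place a data point at each iterate. Take $X=\RR$, $s=0$ and $x^0=a_0=0$. For $a=(a_1,\dots,a_{k-1})$, put
\[
F_a(x):=\frac34\sqrt{(x-1)^2+\epsilon^2}+\frac1{4k}\sum_{i=0}^{k-1}\sqrt{(x-a_i)^2+\epsilon^2}.
\]
Let $T_a$ be the iteration map \eqref{lirls} for this instance. We have $|F_a'|\le1$, and the modulus at each $a_i$ is at least $1/(4k\epsilon)$. Thus $|T_a(a_i)-a_i|\le4k\epsilon$.

The continuous map $a\mapsto(T_a(a_0),\dots,T_a(a_{k-2}))$ therefore sends the box $\{a:|a_i|\le4k\epsilon i\}$ into itself. By Brouwer's theorem it has a fixed point (for $k=1$ there is nothing to choose). For that instance $x^i=a_i$ for $i<k$, and $|x^k|\le4k^2\epsilon\le1/4$. All data points lie in $[-1/4,1]$, so $d\le1$. Finally,
\[
F_a(x^k)-F_a(1)\ge\tfrac34\big(|1-x^k|-\epsilon\big)-\tfrac14|1-x^k|\ge\tfrac38-\tfrac34\epsilon\ge\tfrac14 .
\]

\textbf{Part (iii).} Take $X=\RR\times[0,\infty)$, $m=1$, $A_1=(1,0)$, $b_1=0$, and $s(x)=\eta x_2$ with $\eta:=\gamma/(2\epsilon k)$. The minimizer is the origin. From $x^0=(0,1)$, the first coordinate stays at zero, so $\ell(x^i)=1/\epsilon$. The second coordinate decreases by $1/(2k)$ per step. Hence $F(x^k)-\Psi^*=\eta/2\ge1/(4\epsilon k)$. \qed

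\subsection{Proof of Theorem \ref{thm4}}
Write $e_k:=F(x^k)-\Psi^*$, $y_i^k:=y_i(x^k)$ and $y_i^*:=y_i(x^*)$. For fixed $k$, put $r_i:=y_i^{k+1}/y_i^k$.

\textbf{Step 1: a one-step inequality.} The affine map $M_i(x):=(A_ix+b_i,\epsilon)$ satisfies $\|M_i(x)\|=y_i(x)$. For $u\in X$, optimality in \eqref{irls}, convexity of $s$ and the Cauchy--Schwarz inequality give
\[
s(x^{k+1})-s(u)\le\sum_i\frac{\omega_i}{y_i^k}\big\langle M_i(x^{k+1}),M_i(u)-M_i(x^{k+1})\big\rangle\le\sum_i\omega_ir_i\big(y_i(u)-y_i^{k+1}\big).
\]
Therefore
\begin{equation}\label{irls1}
F(x^{k+1})-F(u)\le\sum_i\omega_i(r_i-1)\big(y_i(u)-y_i^{k+1}\big).
\end{equation}
The choice $u=x^k$ yields
\begin{equation}\label{irls2}
e_k-e_{k+1}\ge\sum_i\omega_iy_i^k(r_i-1)^2 .
\end{equation}
In particular, $e_k$ is nonincreasing, and all $y_i^k$ and $y_i^*$ lie in $[\epsilon,Y]$. Define
\[
V_k:=\sum_i\omega_i\Big(y_i^*\log\frac{y_i^*}{y_i^k}-y_i^*+y_i^k\Big),\qquad\text{so that}\qquad0\le V_k\le\bar V:=Y\big(1+\log(Y/\epsilon)\big).
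\]
Take $u=x^*$ in \eqref{irls1} and use $(r_i-1)(y_i^{k+1}-y_i^k)\ge0$. This gives
\[
e_{k+1}\le\sum_i\omega_i(r_i-1)(y_i^*-y_i^k)=V_k-V_{k+1}+\sum_i\omega_iy_i^*(r_i-1-\log r_i).
\]
For $r>0$ we have $r-1-\log r\le(r-1)^2/(2\min\{1,r\})$. Also $\min\{1,r_i\}\ge\epsilon/y_i^k$. Combining these facts with \eqref{irls2}, we obtain
\begin{equation}\label{irls3}
e_{k+1}\le V_k-V_{k+1}+K(e_k-e_{k+1}).
\end{equation}

\textbf{Step 2: summation.} Sum \eqref{irls3} over $l$ consecutive steps starting at $j$. Since $e_k$ is nonincreasing,
\begin{equation}\label{irls4}
(l+K)\,e_{j+l}\le Ke_j+\bar V .
\end{equation}
Using \eqref{irls4} repeatedly with $l=K$ gives $e_{hK}\le2^{-h}e_0+\bar V/K$ for every integer $h\ge0$. Take $h=\lfloor k/(2K)\rfloor$, and apply \eqref{irls4} with $j=hK$ and $l=k-hK\ge k/2$. The result is $e_k\le2^{-h}e_0+4\bar V/k$. \qed

\end{document}
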